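\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ipl}{\langle}
\newcommand{\ipr}{\rangle}

\begin{document}

\title{On necessary and sufficient conditions for uniqueness in the
Hamilton-Jacobi-Bellman equation with infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hamilton-Jacobi-Bellman (HJB) equation of nonautonomous control
problems with infinite horizon in the class of Dini solutions: continuous
viscosity solutions that tend to zero as $t\to\infty$, uniformly on compact
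sets of states. The control set is compact, the data are continuous and locally
Lipschitz in the state, and the dynamics have linear growth. Baumeister,
Leit\~ao and Silva proved uniqueness in this class when the trajectories stay
in bounded sets. We prove that there is at most one Dini solution for every
running cost, of arbitrary growth, if and only if no nonempty open weakly
invariant set escapes to infinity. This condition is also equivalent to the
comparison principle, and it can hold although every trajectory tends to
infinity. For costs with uniformly small tails, the value function is always a
Dini solution. It is the least Dini super-solution exactly under the same
condition, and the greatest Dini sub-solution exactly when no nonempty open
strongly invariant set escapes. For these costs we also give a condition at
infinity that characterizes the value function among all continuous solutions.
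\end{abstract}

\section{Introduction}

\subsubsection*{Formulation of the problem}

For $(\tau,z)\in[0,\infty)\times\R^n$, let $V(\tau,z)$ be the infimum in the
problem
$$ \left\{\begin{array}{l}
\mbox{Minimize }\ J(u;\tau,z):=\displaystyle\int_\tau^\infty L(t,x(t),u(t))\,dt\\[1ex]
\mbox{subject to }\ \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in\Omega,\quad x(\tau)=z.
\end{array}\right. $$
The standard example is a discounted cost $L=e^{-\delta t}l$. Dynamic
programming associates with the value function $V$ the HJB equation
\begin{equation}\label{eq:hjb}
\partial_t\Phi+\mathcal H(t,x,\partial_x\Phi)=0,\qquad
\mathcal H(t,x,\xi):=\min_{v\in\Omega}\{\ipl\xi,f(t,x,v)\ipr+L(t,x,v)\}.
\end{equation}
There is no final time at which to prescribe data. Baumeister, Leit\~ao and
Silva \cite{BLS} proposed the decay condition
\begin{equation}\label{eq:decay}
\lim_{t\to\infty}\ \sup_{x\in C}|\Phi(t,x)|=0
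\quad\mbox{for every compact } C\subset\R^n,
\end{equation}
and made it part of their definition of Dini sub- and super-solutions. We ask
for which control systems this condition determines the solution.

\subsubsection*{Earlier work and main contributions}

The main result of \cite{BLS} is that $V$ is the greatest Dini sub-solution and
the least Dini super-solution, hence the only Dini solution. It is assumed
there that $f$ and $l$ have linear growth and are globally Lipschitz in $x$
with a constant smaller than $\delta$, that the extended velocity sets are
convex, and that the trajectories remain in bounded sets. The last assumption
is what makes \eqref{eq:decay} usable along a trajectory.

Basco and Frankowska \cite{BF} removed the boundedness of trajectories by
strengthening \eqref{eq:decay} to decay that is uniform on the whole domain;
see also \cite{Ba,MP}. These papers allow state constraints, measurable
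dependence on time and discontinuous solutions, which we do not consider.
Uniform decay may, however, fail for $V$ itself, as it does for $n=1$, $f=0$,
$L=e^{-t}x$. Huang and Wei \cite{HW} treat nonautonomous stochastic games in a
class of bounded solutions. For exit time problems, Malisoff \cite{Ma} obtains
uniqueness when certain trajectories are bounded. All these uniqueness results
give sufficient conditions.

Here we keep \eqref{eq:decay} and find conditions that are also necessary.
Consider a nonempty open set of pairs $(t,x)$ whose time sections eventually
avoid each compact subset of $\R^n$. We call it an \emph{escape channel} if
from each of its points some trajectory stays in it, and a \emph{trap} if all
trajectories do. For compact $\Omega$, and for continuous $f$ and $L$ that are
locally Lipschitz in $x$, with $f$ of linear growth, we prove the following.

First, there is at most one Dini solution for every running cost if and only if
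there is no escape channel. The same condition is equivalent to the comparison
principle (Theorem~\ref{th:main}). No convexity, no discount and no growth bound
on the cost are assumed.

Second, suppose that the tails of the cost are uniformly small, which is the
case in \cite{BLS}. Then $V$ is a Dini solution. It is the least Dini
super-solution if and only if there is no escape channel, and the greatest Dini
sub-solution if and only if there is no trap (Theorem~\ref{th:minimax}). This
contains the characterization in \cite{BLS}, and it also applies to some
systems in which every trajectory tends to infinity (Example~\ref{ex:all}).

Third, for the same costs, the continuous solutions of \eqref{eq:hjb} are in
explicit bijection with those of the equation with $L=0$
(Theorem~\ref{th:trace}). Uniqueness for one such cost is therefore equivalent
to uniqueness for all of them. We also obtain a condition at infinity that
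singles out $V$ even when escape channels exist.

The main difficulty is to produce two continuous solutions from an escape
channel. We use a feedback whose trajectories are determined by their end
points. This idea comes from the patchy vector fields of Ancona and Bressan
\cite{AB}, which have backward uniqueness. We then design a cost that forces
nearly optimal trajectories to follow the feedback. In general this cost cannot
have small tails (Example~\ref{ex:gap}).

Two other precedents should be mentioned. Mari and Pessoa \cite{MaPe}
characterize maximum principles at infinity on manifolds, in the eikonal case
by completeness. Descriptions of all solutions by data at infinity are known
for stationary problems from the max-plus Martin theory \cite{AGW}.

\subsubsection*{Outline of the paper}

Section~\ref{sec:def} contains the assumptions and definitions. In
Section~\ref{sec:mono} we relate escape channels to the comparison of
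semi-solutions. The uniqueness criterion is proved in Section~\ref{sec:uniq}.
Sections~\ref{sec:value} and~\ref{sec:minimax} deal with the value function,
and Section~\ref{sec:ex} with examples. The Appendix recalls the proof of the
standard optimality principles.

\section{Dini solutions and escape channels}\label{sec:def}

The following assumptions are in force throughout the paper.
\begin{itemize}
\item[\it A1)] $\Omega\subset\R^m$ is nonempty and compact.
\item[\it A2)] $f:[0,\infty)\times\R^n\times\Omega\to\R^n$ is continuous, is
Lipschitz in $x$ on each compact subset of its domain, and satisfies
$|f(t,x,v)|\le K(1+|x|)$ for some constant $K$.
\end{itemize}
A \emph{running cost} is any continuous function
$L:[0,\infty)\times\R^n\times\Omega\to\R$ that is Lipschitz in $x$ on each
compact subset of its domain.

A control is a measurable function $u:[0,\infty)\to\Omega$. We identify points
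of $\Omega$ with constant controls. The trajectory $x(\cdot;\tau,z,u)$ through
$(\tau,z)$ is defined on all of $[0,\infty)$, and the pair $(x,u)$ is called a
process. By Gronwall's lemma,
\begin{equation}\label{eq:gron}
1+|x(t)|\le e^{K|t-s|}(1+|x(s)|),\qquad s,t\ge0.
\end{equation}
The maps $z\mapsto x(t;\tau,z,u)$ are homeomorphisms of $\R^n$, and
$x(t;\tau,z,u)$ is locally Lipschitz in $(t,\tau,z)$, uniformly in $u$. If the
initial points converge and the controls converge in measure on a compact
interval, then the trajectories converge uniformly there.

For continuous $g:\R^n\to\R$ and $0\le s\le t$ put
$$ S^L_{s,t}g(z):=\inf_u\Big\{\int_s^tL(r,x(r),u(r))\,dr+g(x(t))\Big\},
\qquad x=x(\cdot;s,z,u). $$
This function is continuous in $(s,z)$. We have
$S^L_{r,s}S^L_{s,t}=S^L_{r,t}$ for $r\le s\le t$, and
\begin{equation}\label{eq:nonexp}
|S^L_{s,t}g-S^L_{s,t}h|(z)\le\sup_u|g-h|(x(t;s,z,u)).
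\end{equation}
We write $\Phi(t)$ for $\Phi(t,\cdot)$ and $\|\cdot\|$ for the supremum norm on
$\R^n$.

\begin{defin}
A continuous function $\Phi:[0,\infty)\times\R^n\to\R$ is a
\emph{sub-solution} of \eqref{eq:hjb} if
$\partial_t\phi+\mathcal H(t,x,\partial_x\phi)\ge0$ at $(t,x)$ whenever
$\phi\in C^1$, $t>0$, and $\Phi-\phi$ has a local maximum at $(t,x)$. It is a
\emph{super-solution} if the opposite inequality holds at local minima, and a
\emph{solution} if it is both. We add the word \emph{Dini} when $\Phi$ also
satisfies \eqref{eq:decay}.
\end{defin}

These inequalities can equivalently be written with Dini super- and
sub-gradients \cite[Section~7]{BLS}. We shall use the classical optimality
principles in the following form (see the Appendix).

\begin{lemma}\label{lem:dpp}
A continuous function $\Phi$ is a sub-solution if and only if
$\Phi(s)\le S^L_{s,t}\Phi(t)$ for all $0\le s\le t$. It is a super-solution if
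and only if $\Phi(s)\ge S^L_{s,t}\Phi(t)$ for all $0\le s\le t$.
\end{lemma}

\begin{defin}
A set $O\subset[0,\infty)\times\R^n$ is \emph{escaping} if for every compact
$C\subset\R^n$ there is $T$ with $O\cap([T,\infty)\times C)=\emptyset$. It is
\emph{weakly} (respectively \emph{strongly}) \emph{invariant} if, for each
$(\tau,z)\in O$, some (respectively every) control $u$ satisfies
$(t,x(t;\tau,z,u))\in O$ for all $t\ge\tau$.

A nonempty, relatively open, escaping set is an \emph{escape channel} if it is
weakly invariant, and a \emph{trap} if it is strongly invariant.
\end{defin}

These notions do not involve the cost. Every trap is an escape channel. If no
trajectory satisfies $|x(t)|\to\infty$, and in particular if all trajectories
are bounded, there is no escape channel. The closure of an escaping set is
escaping.

\section{Monotonicity properties and comparison}\label{sec:mono}

In this section we show that a failure of comparison produces an escape
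channel, and conversely.

\begin{prop}\label{prop:comp}
Suppose there is no escape channel. Then, for any running cost, every Dini
sub-solution $\Phi$ and every Dini super-solution $\Psi$ satisfy $\Phi\le\Psi$.
\end{prop}

\begin{proof}
Let $D:=\Phi-\Psi$ and $c>0$. The set $O:=\{D>c\}$ is open, and it is escaping
by \eqref{eq:decay}. We show that it is weakly invariant, so that it must be
empty.

Let $D(\tau,z)=c+3\eps$ with $\eps>0$. The trajectories from $(\tau,z)$ are
uniformly bounded and uniformly Lipschitz on $[\tau,\tau+1]$. Hence there is an
integer $p$ such that, along each of them, $D$ oscillates by at most $\eps$ on
subintervals of length $1/p$. Put $s_j:=\tau+j/p$. By Lemma~\ref{lem:dpp} we
can choose the control successively on the intervals $[s_j,s_{j+1}]$,
$0\le j<p$, so that
$$ \Psi(s_j,x(s_j))\ge\int_{s_j}^{s_{j+1}}L\,dt+\Psi(s_{j+1},x(s_{j+1}))
-\eps/p. $$
The function $\Phi$ satisfies the opposite inequality without the last term.
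Thus $D(s_{j+1},x(s_{j+1}))\ge D(s_j,x(s_j))-\eps/p$, and $D\ge c+\eps$ along
the trajectory on $[\tau,\tau+1]$. We now repeat the argument from
$(\tau+1,x(\tau+1))\in O$, and so on.
\end{proof}

For the converse we first discretize an escape channel.

\begin{lemma}\label{lem:ladder}
Let $(t_0,z_0)$ belong to an escape channel $O$. There are times
$t_0<t_1<\cdots$ tending to infinity, with $t_{k+1}-t_k\le1$, and nonempty
compact sets $Q_k\subset\R^n$ such that
\begin{itemize}
\item[a)] $z_0\in\operatorname{int}Q_0$ and $\min\{|x|:x\in Q_k\}\to\infty$;
\item[b)] for each $z\in Q_k$ there is $v\in\Omega$ with
$x(t_{k+1};t_k,z,v)\in\operatorname{int}Q_{k+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
We arrange that $\{t_k\}\times Q_k\subset O$, which gives the limit in a). Let
$Q_0$ be a small closed ball around $z_0$, and suppose $t_k$ and $Q_k$ have
been chosen. For each $z\in Q_k$ some control keeps the trajectory from
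$(t_k,z)$ in $O$ during $[t_k,t_k+1]$. Since $O$ is open, we may take this
control piecewise constant, and it has the same property for all initial points
near $z$.

By compactness, $Q_k$ is covered by finitely many open balls $B(y_i,r_i)$ such
that one piecewise constant control $u_i$ serves for all of
$\overline B(y_i,2r_i)$. Choose a partition $t_k<\dots<t_{k+p}=t_k+1$ on whose
open intervals all the $u_i$ are constant, and put
$$ Q_{k+j}:=\bigcup_i\big\{x(t_{k+j};t_k,z,u_i):|z-y_i|\le(1+j/p)r_i\big\},
\qquad 1\le j\le p. $$
The radii increase strictly with $j$ and the flow maps are homeomorphisms, so
b) holds. We continue from $t_{k+p}$.
\end{proof}

\begin{lemma}\label{lem:bump}
Let $(t_0,z_0)$ belong to an escape channel. There is a continuous function
$E:[0,\infty)\times\R^n\to[0,1]$ with $E(t_0,z_0)=1$ such that
\begin{itemize}
\item[a)] the support of $E$ is escaping, and its intersection with each strip
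$[0,T]\times\R^n$ is compact;
\item[b)] for each $(t,y)$ there is $v\in\Omega$ with
$E(t+h,x(t+h;t,y,v))\ge E(t,y)$ for all small $h>0$.
\end{itemize}
If $(t_0,z_0)$ belongs to a trap, $E$ can be chosen so that b) holds for every
$v\in\Omega$.
\end{lemma}

\begin{proof}
Take $t_k$, $Q_k$ from Lemma~\ref{lem:ladder}. Cover $Q_k$ by finitely many
open balls $B_{k,i}$ such that a constant control $v_{k,i}$ steers the closed
concentric ball of double radius into $\operatorname{int}Q_{k+1}$. Let
$g_{k,i}:\R^n\to[0,1]$ be continuous, equal to $1$ on $B_{k,i}$ and to $0$
outside the doubled ball. The function
$$ e_{k,i}(t,y):=g_{k,i}(x(t_k;t,y,v_{k,i})) $$
is constant along the trajectories of $v_{k,i}$.

We have $\max_je_{k+1,j}=1$ on a neighborhood of $\{t_{k+1}\}\times Q_{k+1}$.
By compactness there is $\sigma_k\in(0,t_{k+2}-t_{k+1})$ such that, for all
$i$,
\begin{equation}\label{eq:hide}
\max_je_{k+1,j}(t,y)=1\quad\mbox{if } e_{k,i}(t,y)>0 \mbox{ and }
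t_{k+1}\le t\le t_{k+1}+\sigma_k.
\end{equation}
Let $\eta_k:\R\to[0,1]$ be continuous, nondecreasing on $(-\infty,t_k]$, equal
to $1$ on $[t_k,t_{k+1}]$ and to $0$ outside $(t_k-1,t_{k+1}+\sigma_k)$. Put
$$ E(t,y):=\max_{k,i}\ \eta_k(t)\,e_{k,i}(t,y). $$
On a bounded time interval only finitely many terms are nonzero, so $E$ is
continuous. If the term $(k,i)$ is positive at $(t,y)$, then $|t-t_{k+1}|\le2$
and $(t,y)$ lies on a trajectory through $\{t_{k+1}\}\times Q_{k+1}$. Hence a)
follows from \eqref{eq:gron}.

At each $(t,y)$ the maximum is attained by a term with $t<t_{k+1}$. This is
clear if $E(t,y)=0$, and otherwise it follows from \eqref{eq:hide}. Such a term
is nondecreasing for a short time along the trajectory of $v_{k,i}$, which
proves b).

For a trap $O$, take a continuous $g:\R^n\to[0,1]$ with $g(z_0)=1$ and with
compact support in $\{z:(t_0,z)\in O\}$. Put
$$ E(t,y):=\begin{cases}\inf_u g(x(t_0;t,y,u)),& t\le t_0,\\
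\sup_u g(x(t_0;t,y,u)),& t\ge t_0.\end{cases} $$
This function is continuous. By concatenation of controls, it is nondecreasing
along every trajectory. For $t\ge t_0$ it vanishes outside $O$. Together with
\eqref{eq:gron}, this gives a).
\end{proof}

\begin{prop}\label{prop:fail}
Let $L$ be any running cost.
\begin{itemize}
\item[a)] If $(t_0,z_0)$ belongs to an escape channel and a Dini super-solution
exists, then the values of Dini super-solutions at $(t_0,z_0)$ are unbounded
below.
\item[b)] If $(t_0,z_0)$ belongs to a trap and a Dini sub-solution exists, then
the values of Dini sub-solutions at $(t_0,z_0)$ are unbounded above.
\end{itemize}
\end{prop}

\begin{proof}
a) Let $\Psi$ be a Dini super-solution. Take $E$ from Lemma~\ref{lem:bump} and
let $Z$ be its support. Choose a $C^1$ function $A$ and a continuous function
$q\ge0$ such that, for $(t,y)\in Z$ and $v\in\Omega$,
$$ A(t)\ge|\Psi(t,y)|+1,\qquad q(t)\ge|A'(t)|+|L(t,y,v)|. $$
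For $M>0$ put $\Lambda(t):=M\exp\int_0^tq$ and $\psi:=A-\Lambda E$. Define
$\Psi_M:=\min\{\Psi,\psi\}$ on $Z$ and $\Psi_M:=\Psi$ elsewhere. Near each zero
of $E$ we have $\Psi_M=\Psi$, so $\Psi_M$ is continuous. It satisfies
\eqref{eq:decay} because $Z$ is escaping.

Let $\Psi_M-\phi$ have a local minimum at $(t,y)$, $t>0$. If $\Psi_M=\Psi$ at
this point, then $\Psi-\phi$ also has a local minimum there, and the required
inequality holds. Otherwise $\Psi_M=\psi<\Psi$ near $(t,y)$, and therefore
$\Lambda(t)E(t,y)\ge1$. With $v$ from Lemma~\ref{lem:bump}~b) and small $h>0$,
$$ \phi(t+h,x(t+h;t,y,v))-\phi(t,y)\le A(t+h)-A(t)
-(\Lambda(t+h)-\Lambda(t))E(t,y). $$
Dividing by $h$ and letting $h\downarrow0$, we get
$$ \partial_t\phi+\ipl\partial_x\phi,f(t,y,v)\ipr\le A'-q\Lambda E\le A'-q
\le-L(t,y,v). $$
So $\Psi_M$ is a Dini super-solution, and $\Psi_M(t_0,z_0)\le A(t_0)-M$.

b) Given a Dini sub-solution $\Phi$, construct $\psi$ in the same way, with
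$|\Phi|$ in place of $|\Psi|$ and with the function $E$ of the trap. Put
$\Phi_M:=\max\{\Phi,-\psi\}$ on $Z$ and $\Phi_M:=\Phi$ elsewhere. At a local
maximum of $\Phi_M-\phi$ where $\Phi_M>\Phi$, the same computation gives
$$ \partial_t\phi+\ipl\partial_x\phi,f(t,y,v)\ipr\ge q-A'\ge-L(t,y,v), $$
now for every $v\in\Omega$. So $\Phi_M$ is a Dini sub-solution, and
$\Phi_M(t_0,z_0)\ge M-A(t_0)$.
\end{proof}

\section{Uniqueness of Dini solutions}\label{sec:uniq}

Proposition~\ref{prop:fail} provides only semi-solutions. To obtain two
solutions, we carry a difference of values along the escape channel, keeping it
continuous and confined to the sets $Q_k$. The next lemma performs one step.

\begin{lemma}\label{lem:step}
Let $0\le a<b$, let $Q\subset\R^n$ be nonempty and compact, and let
$G\subset\R^n$ be open. Suppose that for each $z\in Q$ there is $v\in\Omega$
with $x(b;a,z,v)\in G$. Let $w:\R^n\to\R$ be continuous and vanish outside $Q$,
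and let $\eps>0$. Then there are a running cost $\ell$, vanishing for
$t\notin(a,b)$, and a continuous function $\widehat w$ with compact support in
$G$, such that
$$ \|S^\ell_{a,b}0\|\le\eps,\qquad \|S^\ell_{a,b}\widehat w-w\|\le\eps. $$
\end{lemma}

\begin{proof}
\emph{Step 1: trajectories determined by their end points.}
Cover $Q$ by open balls $B(z_i,r_i)$, $1\le i<N$, such that a constant control
$v_i$ steers $\overline B(z_i,2r_i)$ into $G$. Choose any $v_N\in\Omega$. On
$[a,b]\times\R^n$ define $\rho_N:=-1$ and
$$ \rho_i(t,y):=(b-a)\Big(\frac{|x(a;t,y,v_i)-z_i|}{r_i}-1\Big)-(t-a),
\qquad 1\le i<N. $$
For $i<N$, the function $\rho_i$ is locally Lipschitz, decreases with slope
$-1$ along the trajectories of $v_i$, and tends to $+\infty$ as
$|y|\to\infty$, uniformly in $t$. Each $z\in Q$ satisfies $\rho_i(a,z)<0$ for
some $i<N$, and
$$ Y:=\bigcup_{i<N}\{y:\rho_i(b,y)\le0\} $$
is a compact subset of $G$.

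Call a trajectory $x$ on $[a,b]$ \emph{ordered} if there are times
$$ a=\tau_N\le\tau_{N-1}\le\dots\le\tau_0=b $$
such that $x$ is driven by $v_i$ on $(\tau_i,\tau_{i-1})$ for $1\le i\le N$,
and if for $1\le i<N$
\begin{align}
\rho_i(t,x(t))&\ge0\ \mbox{ on }[a,\tau_i] &&\mbox{whenever }\tau_i>a,
\label{eq:P1}\\
\rho_i(t,x(t))&\le0\ \mbox{ on }[\tau_i,\tau_{i-1}]
&&\mbox{whenever }\tau_i<\tau_{i-1}. \label{eq:P2}
\end{align}
For such a trajectory and $i<N$, put
$s_i:=\tau_{i-1}+\rho_i(\tau_{i-1},x(\tau_{i-1}))$. Then
$\rho_i(\tau_i,x(\tau_i))=s_i-\tau_i$. Thus $\tau_i\le s_i$ if $\tau_i>a$, and
$\tau_i\ge s_i$ if $\tau_i<\tau_{i-1}$. Consequently
$$ \tau_i=\max\{a,\min\{s_i,\tau_{i-1}\}\},\qquad
x(\tau_i)=x(\tau_i;\tau_{i-1},x(\tau_{i-1}),v_i). $$
This recursion, followed by the flow of $v_N$ back to time $a$, can be started
from any end point $y\in\R^n$. It defines a continuous map
$\zeta:\R^n\to\R^n$ such that $x(a)=\zeta(x(b))$ for every ordered trajectory.

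Let $\chi$ be continuous, with compact support in $G$ and equal to $1$ on $Y$.
Put $\widehat w:=\chi\cdot(w\circ\zeta)$. Then
\begin{equation}\label{eq:transport}
\widehat w(x(b))=w(x(a))\quad\mbox{for every ordered trajectory } x.
\end{equation}
Indeed, both sides vanish if $x(a)\notin Q$. If $x(a)\in Q$, then
\eqref{eq:P1} gives $\tau_i=a$ for some $i<N$. The smallest $j$ with $\tau_j<b$
then satisfies $j<N$ and $\tau_{j-1}=b$, so $x(b)\in Y$ by \eqref{eq:P2}.

\emph{Step 2: a cost that selects ordered trajectories.}
For $\mu\ge1$ put $\lambda:=\mu^{2N+2}$ and $d:=\mu^{-N-1}$, so that
$\lambda d^2=1$ and $\lambda d=\mu^{N+1}$. For $t\in[a,b]$ define
$$ R_\mu(t,y,v):=\min_{1\le i\le N}
\big\{\mu^i+\lambda\rho_i^+(t,y)+\lambda|v-v_i|\big\},\qquad
g_\mu:=S^{R_\mu}_{a,b}0, $$
where $\rho_i^+:=\max\{\rho_i,0\}$. Fix $M>0$ and let $\mu\to\infty$ along a
sequence. Let $(x_\mu,u_\mu)$ be processes with $x_\mu(a)$ bounded and
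\begin{equation}\label{eq:almost}
\int_a^bR_\mu(t,x_\mu,u_\mu)\,dt\le g_\mu(x_\mu(a))+M.
\end{equation}
We claim that a subsequence of $(x_\mu)$ converges uniformly on $[a,b]$ to an
ordered trajectory.

For $1\le i\le N$, let $\tau_i^\mu$ be the first time in $[a,b]$ at which
$\min_{j\le i}\rho_j(t,x_\mu(t))\le d$, and let $\tau_i^\mu:=b$ if there is no
such time. With $\tau_0^\mu:=b$ we have
$a=\tau_N^\mu\le\dots\le\tau_0^\mu$. If $\tau_i^\mu<b$, then $\rho_j\le d$ at
that time for some $j\le i$. Switching to $v_j$ for the remaining time would
cost at most $\mu^j(b-a)+\lambda d^2/2$. Hence \eqref{eq:almost} gives
\begin{equation}\label{eq:upper}
\int_{\tau_i^\mu}^bR_\mu(t,x_\mu,u_\mu)\,dt\le M'\mu^i,\qquad M':=b-a+1+M.
\end{equation}
This is also true if $\tau_i^\mu=b$.

Now let $\tau_i^\mu\le t<\tau_{i-1}^\mu$. In the minimum defining
$R_\mu(t,x_\mu(t),u_\mu(t))$, the terms with index $j<i$ are at least
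$\lambda d\ge\mu^{i+1}$. The terms with $j>i$ are also at least $\mu^{i+1}$.
Since $\lambda\ge\mu^{i+1}$, we obtain
$$ R_\mu\ge\mu^{i+1}\min\{1,\ \rho_i^++|u_\mu-v_i|\} $$
along the process at such times. By \eqref{eq:upper},
\begin{equation}\label{eq:small}
\int_{\tau_i^\mu}^{\tau_{i-1}^\mu}
\min\big\{1,\ \rho_i^+(t,x_\mu(t))+|u_\mu(t)-v_i|\big\}\,dt\le\frac{M'}{\mu}.
\end{equation}

Pass to a subsequence along which $x_\mu(a)$ converges and
$\tau_i^\mu\to\tau_i$ for all $i$. By \eqref{eq:small}, $u_\mu$ converges in
measure to the control equal to $v_i$ on $(\tau_i,\tau_{i-1})$. So $x_\mu$
converges uniformly to a trajectory $x$ of this control. Passing to the limit
in \eqref{eq:small} gives \eqref{eq:P2}. Since $\rho_i(t,x_\mu(t))>d$ for
$a\le t<\tau_i^\mu$, we also get \eqref{eq:P1}. This proves the claim.

\emph{Step 3: transport of $w$.} We show that
\begin{equation}\label{eq:conv}
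\|S^{R_\mu}_{a,b}\widehat w-g_\mu-w\|\to0\qquad\mbox{as }\mu\to\infty.
\end{equation}
If $|z|$ is large, then $w(z)=0$ and no trajectory from $(a,z)$ ends in the
support of $\widehat w$. At such points the difference in \eqref{eq:conv} is
zero for all $\mu$. It therefore suffices to evaluate it along a sequence
$\mu\to\infty$ at bounded points $z_\mu$.

Take processes from $(a,z_\mu)$, with trajectories $x_\mu$ and
$\widehat x_\mu$, that are $1/\mu$-optimal for the running cost $R_\mu$ and the
terminal costs $0$ and $\widehat w$, respectively. Then
$$ \widehat w(\widehat x_\mu(b))-\frac1\mu\le
S^{R_\mu}_{a,b}\widehat w(z_\mu)-g_\mu(z_\mu)\le
\widehat w(x_\mu(b))+\frac1\mu. $$
Both processes satisfy \eqref{eq:almost} with $M=1+2\|\widehat w\|$. By Step~2,
applied to arbitrary subsequences, and by \eqref{eq:transport}, both outer
terms differ from $w(z_\mu)$ by quantities tending to zero. This proves
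\eqref{eq:conv}. Fix $\mu$ such that the norm there is at most $\eps/3$.

\emph{Step 4: normalization.} The function $R_\mu$ is bounded, and it equals
$\mu^N+\lambda|v-v_N|$ for large $|y|$. By \eqref{eq:gron},
$g_\mu=\mu^N(b-a)$ outside a compact set. Choose $\gamma\in C^\infty(\R^n)$,
constant outside a compact set, with $\|\gamma-g_\mu\|\le\eps/3$. Put
$$ \theta(t,y):=\frac{b-t}{b-a}\,\gamma(y),\qquad
R:=R_\mu+\partial_t\theta+\ipl\partial_x\theta,f\ipr. $$
The added terms integrate to $-\gamma(x(a))$ along every process. Thus
$S^R_{a,b}h=S^{R_\mu}_{a,b}h-\gamma$ for all continuous $h$, and
$$ \|S^R_{a,b}0\|\le\eps/3,\qquad\|S^R_{a,b}\widehat w-w\|\le2\eps/3. $$
The function $R$ is bounded, continuous and locally Lipschitz in the state.
Take a continuous $\kappa:\R\to[0,1]$, with compact support in $(a,b)$, such
that $\sup|R|\int_a^b(1-\kappa)\,dt\le\eps/3$. Then $\ell:=\kappa(t)R$,
extended by zero, has the required properties.
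\end{proof}

\begin{prop}\label{prop:nonuniq}
If there is an escape channel, then there is a running cost for which
\eqref{eq:hjb} has two distinct Dini solutions. One of them is the value
function, with $J$ understood as an improper integral.
\end{prop}

\begin{proof}
Take $(t_0,z_0)$ in the channel and $t_k$, $Q_k$ from Lemma~\ref{lem:ladder}.
Let $w_0$ be continuous, vanish outside $Q_0$, and satisfy $w_0(z_0)=1$. Apply
Lemma~\ref{lem:step} successively on $[t_k,t_{k+1}]$, with $Q=Q_k$,
$G=\operatorname{int}Q_{k+1}$, $w=w_k$ and $\eps=2^{-k-3}$. This gives costs
$\ell_k$ and functions $w_{k+1}:=\widehat w$. The sum $L_0:=\sum_k\ell_k$ is a
running cost, and
$$ \|S^{L_0}_{t_k,t_{k+1}}(\nu w_{k+1})-\nu w_k\|\le2^{-k-3},
\qquad\nu\in\{0,1\}. $$
By \eqref{eq:nonexp}, the limits
$$ \Phi_\nu(t):=\lim_{k\to\infty}S^{L_0}_{t,t_k}(\nu w_k),\qquad\nu\in\{0,1\}, $$
exist uniformly on each strip $[0,T]\times\R^n$. They are continuous and
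satisfy $\Phi_\nu(s)=S^{L_0}_{s,t}\Phi_\nu(t)$, so they are solutions for
$L_0$. Moreover,
$$ \|\Phi_\nu(t_k)-\nu w_k\|\le2^{-k-2}. $$
In particular $(\Phi_1-\Phi_0)(t_0,z_0)\ge1/2$.

Let $C\subset\R^n$ be compact. For large $k$, no trajectory starting in
$[t_{k-1},t_k]\times C$ is in $Q_k$ at time $t_k$, by \eqref{eq:gron} and
Lemma~\ref{lem:ladder}. Hence $|\Phi_1-\Phi_0|\le2^{-k-1}$ on
$[t_{k-1},t_k]\times C$, by \eqref{eq:nonexp}. So $\Phi_1-\Phi_0$ satisfies
\eqref{eq:decay}.

Using a partition of unity, choose a smooth function $\phi$ with
$|\Phi_0-\phi|\le e^{-t}$ everywhere, and put
$$ L:=L_0+\partial_t\phi+\ipl\partial_x\phi,f\ipr. $$
Then $W:=\Phi_0-\phi$ and $\Phi_1-\phi$ are distinct Dini solutions for the
running cost $L$.

Along every process from $(\tau,z)$, the function
$T\mapsto\int_\tau^TL\,dt+W(T,x(T))$ is nondecreasing by Lemma~\ref{lem:dpp}.
Since $\|W(T)\|\le e^{-T}$, the improper integral $J(u;\tau,z)$ exists in
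$[W(\tau,z),+\infty]$. Given $\eps>0$, concatenate controls that are
$2^{-j}\eps$-optimal for $S^L_{\tau+j-1,\tau+j}W(\tau+j)$, $j\ge1$. This gives
$J\le W(\tau,z)+\eps$. Thus $W=V$.
\end{proof}

We can now state the uniqueness criterion.

\begin{theorem}\label{th:main}
Under A1) and A2), the following statements are equivalent.
\begin{itemize}
\item[(a)] There is no escape channel.
\item[(b)] For every running cost, each Dini sub-solution is less than or equal
to each Dini super-solution.
\item[(c)] For at least one running cost, there is a least Dini super-solution.
\item[(d)] For every running cost, there is at most one Dini solution.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:comp} shows that (a) implies (b). Clearly (b) implies
(d). It also implies (c), since the zero function is a Dini solution for $L=0$.
Finally, (c) implies (a) by Proposition~\ref{prop:fail}~a), and (d) implies (a)
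by Proposition~\ref{prop:nonuniq}.
\end{proof}

\section{The value function and the condition at infinity}\label{sec:value}

We turn to costs for which existence is guaranteed as well. For a compact set
$C\subset\R^n$ let
$$ \omega_C(T):=\sup\int_T^\infty|L(t,x(t),u(t))|\,dt, $$
where the supremum is over all processes starting in $[0,T]\times C$. The
assumption of uniformly small tails is
\begin{itemize}
\item[\it A3)] $\omega_C(T)\to0$ as $T\to\infty$, for every compact
$C\subset\R^n$.
\end{itemize}
Under A3), all the integrals $J(u;\tau,z)$ converge absolutely and $V$ is
finite.

\begin{rem}\label{rem:A3}
Assumption A3) holds if $|L|$ is bounded by an integrable function of $t$. This
includes $L=e^{-\delta t}l$ with $l$ bounded and any $\delta>0$.

It also holds in the setting of \cite{BLS}, where $L=e^{-\delta t}l$,
$|f|+|l|\le K_2(1+|x|)$, and $f$, $l$ are Lipschitz in $x$ with a constant
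$K_1\in(0,\delta)$. Indeed, $|f|\le K_2+K_1|x|$ gives
$|x(t)|\le(|z|+K_2/K_1)e^{K_1t}$ for $t\ge\tau$, so
$\omega_C(T)=O(e^{-(\delta-K_1)T})$. In that setting the usual Gronwall
estimate also yields
$$ |V(\tau,z)-V(\tau,z')|\le\frac{K_1e^{-\delta\tau}}{\delta-K_1}\,|z-z'|, $$
and the identity $V(s)=S^L_{s,t}V(t)$ then shows that $V$ is locally Lipschitz.
Neither convexity nor invariant sets are needed for this.
\end{rem}

\begin{theorem}\label{th:trace}
Assume A1), A2), and let the running cost $L$ satisfy A3). For every solution
$\Phi$ of \eqref{eq:hjb}, with no growth or decay condition, the limit
$$ \Gamma\Phi(\tau,z):=\lim_{T\to\infty}\ \inf_u\ \Phi(T,x(T;\tau,z,u)) $$
exists locally uniformly. The map $\Gamma$ is a bijection from the solutions
for $L$ onto the solutions for the zero cost, and $\Gamma\Phi-\Phi$ satisfies
\eqref{eq:decay}. Moreover:
\begin{itemize}
\item[a)] $V$ is a Dini solution, and a solution $\Phi$ equals $V$ if and only
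if $\Gamma\Phi=0$;
\item[b)] $V$ is the only Dini solution for $L$ if and only if $0$ is the only
Dini solution for the zero cost.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(L_1,L_2)$ be either $(L,0)$ or $(0,L)$, and let $\Phi$ be a solution for
$L_1$. Put $P_T(\tau):=S^{L_2}_{\tau,T}\Phi(T)$ for $\tau\le T$. For compact
$C$, let $C_T\supset C$ be the set of states reached at time $T$ from
$[0,T]\times C$. If $T'\ge T$, then $\Phi(T)=S^{L_1}_{T,T'}\Phi(T')$. Comparing
the two running costs along each process, we get
\begin{equation}\label{eq:tail}
|P_{T'}(T)-\Phi(T)|\le\omega_C(T)\quad\mbox{on } C_T.
\end{equation}
We apply $S^{L_2}_{\tau,T}$ and use \eqref{eq:nonexp}. This gives
$|P_{T'}-P_T|\le\omega_C(T)$ on $[0,T]\times C$. Hence $P_T$ converges locally
uniformly to a continuous function $P$. The identity
$P_T(s)=S^{L_2}_{s,t}P_T(t)$ passes to the limit, so $P$ is a solution for
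$L_2$.

By \eqref{eq:tail}, $|P(T)-\Phi(T)|\le\omega_C(T)$ on $C_T$. In particular
$P-\Phi$ satisfies \eqref{eq:decay}. Applying $S^{L_1}_{\tau,T}$, we also get
$$ |S^{L_1}_{\tau,T}P(T)-\Phi(\tau)|\le\omega_C(T)\quad\mbox{on } C. $$
So the constructions for $(L,0)$ and $(0,L)$ are inverse to each other. The
first is $\Gamma$. The second sends $0$ to $\lim_TS^L_{\tau,T}0$, which equals
$V(\tau)$ because $|S^L_{\tau,T}0-V(\tau)|\le\omega_C(T)$ on $C$. Assertions a)
and b) follow.
\end{proof}

\section{Minimax results and verification functions}\label{sec:minimax}

The two halves of the minimax property of \cite{BLS} are governed by different
conditions.

\begin{theorem}\label{th:minimax}
Assume A1), A2), and let the running cost $L$ satisfy A3). Then $V$ is a Dini
solution of \eqref{eq:hjb}, and:
\begin{itemize}
\item[a)] $V$ is the least Dini super-solution if and only if there is no
escape channel;
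\item[b)] $V$ is the greatest Dini sub-solution if and only if there is no
trap.
\end{itemize}
If there is no escape channel, $V$ has both properties and is the only Dini
solution.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:trace}, $V$ is a Dini solution.
Propositions~\ref{prop:comp} and~\ref{prop:fail} give a), the necessity of the
condition in b), and the last sentence. It remains to construct a trap from a
Dini sub-solution $\Phi$ with $\Phi(\tau,z)-V(\tau,z)=4c>0$ at some point.

Let $C:=\overline B(z,1)$. Choose $T\ge\tau$ with $\omega_C(T)<c$, and a
process $(\bar x,\bar u)$ from $(\tau,z)$ with cost less than $V(\tau,z)+c$. By
Lemma~\ref{lem:dpp},
$$ \Phi(T,\bar x(T))\ge\Phi(\tau,z)-\int_\tau^TL(t,\bar x,\bar u)\,dt>2c. $$
Hence the open set
$$ U:=\{x(T;\tau,z',\bar u):|z'-z|<1\}\cap\{y:\Phi(T,y)>2c\} $$
is nonempty. Let $O$ consist of the points $(t,x(t;T,y,u))$ with $t>T$,
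$y\in U$ and $u$ any control. This set is strongly invariant. It is open, being
a union over $u$ of open sets. At its points,
$$ \Phi(t,x(t;T,y,u))\ge\Phi(T,y)-\omega_C(T)>c. $$
So $O$ is escaping by \eqref{eq:decay}, and it is a trap.
\end{proof}

As in \cite{BLS}, a \emph{verification function} for a control $\bar u$ at
$(\tau,z)$ is a Dini sub-solution $\Phi$ with $\Phi(\tau,z)=J(\bar u;\tau,z)$.

\begin{corol}
Assume A1), A2), A3). If there is no trap, a control is optimal if and only if
it has a verification function. If $(\tau,z)$ belongs to a trap, then every
control, optimal or not, has a verification function at $(\tau,z)$.
\end{corol}

\begin{proof}
The first assertion follows from Theorem~\ref{th:minimax}. For the second,
Proposition~\ref{prop:fail}~b) provides a Dini sub-solution $\Phi$ with
$c:=\Phi(\tau,z)-J(\bar u;\tau,z)\ge0$. The function $\max\{V,\Phi-c\}$ is a
sub-solution and equals $J(\bar u;\tau,z)$ at $(\tau,z)$. It lies between $V$
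and $\max\{V,\Phi\}$, so it satisfies \eqref{eq:decay}.
\end{proof}

For scalar systems the criterion simplifies, and it decides uniqueness for each
single cost with small tails.

\begin{corol}\label{cor:scalar}
Assume A1), A2), A3) and $n=1$. The following are equivalent: no trajectory
satisfies $|x(t)|\to\infty$; there is no escape channel; $V$ is the only Dini
solution.
\end{corol}

\begin{proof}
The first statement implies the second, and the second implies the third by
Theorem~\ref{th:minimax}. Suppose that a trajectory $\bar x$, defined on
$[0,\infty)$, tends to $+\infty$; the case of $-\infty$ is symmetric.

Let $F(t,y):=\max_{v\in\Omega}f(t,y,v)$. The solutions of $\dot y=F(t,y)$ are
trajectories, by measurable selection. Forward in time they dominate all
trajectories with the same initial point. Let $\beta(t,y)$ be the value at time
$0$ of the solution through $(t,y)$, and put $w:=-(\beta-\bar x(0))^+$. This
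function is nonincreasing in $y$ and constant along the solutions of
$\dot y=F$. Therefore $w(s)=S^0_{s,t}w(t)$. It vanishes for $y\le\bar x(t)$,
but not identically. So it is a nonzero Dini solution for the zero cost, and
$V$ is not the only Dini solution by Theorem~\ref{th:trace}~b).
\end{proof}

\section{Examples}\label{sec:ex}

The first example shows that the two conditions in Theorem~\ref{th:minimax}
differ.

\begin{example}
Let $n=1$, $\dot x=u$ and $\Omega=[-1,1]$. The set $\{x>t\}$ is an escape
channel. There is no trap, because constant functions are trajectories. For
every cost satisfying A3), $V$ is thus the greatest Dini sub-solution. It is
neither the least Dini super-solution nor the only Dini solution.
\end{example}

In the second example no trajectory returns to a compact set, so
\eqref{eq:decay} cannot be applied along any single trajectory.

\begin{example}\label{ex:all}
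There is a planar affine system $\dot x=A(t)x+p(t)$, with bounded continuous
coefficients, which has no escape channel although all its trajectories tend to
infinity.

Let $d_1,d_2,\dots$ be dense in the unit circle. Let $(j_k)_{k\ge1}$ be a
sequence of positive integers taking each value infinitely often, and let $e_k$
be a unit vector at angle $1/k$ from $d_{j_k}$. On $[1,\infty)$ choose a smooth
unit vector $e(s)$ and a smooth positive function $\alpha(s)$ as follows. For
$|s-k|\le1/4$ we require $e(s)=e_k$ and $\alpha(s)\ge j_k$, with
$\alpha(k)=j_k$. For all other $s$ we require $\alpha(s)\ge s$. Writing $\perp$
for rotation by $\pi/2$, put
$$ \xi(s;z):=\big(\alpha(s)\ipl z,e(s)\ipr,\ s^3\ipl z,e(s)^\perp\ipr+s\big),
\qquad z\in\R^2. $$
Each map $\xi(s;\cdot)$ is an affine bijection, so these curves are the
solutions of an affine differential equation. A sufficiently slow change of
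time $s=s(t)\to\infty$ makes its coefficients bounded.

Clearly $|\xi(s;0)|\to\infty$. Let $z\ne0$, and suppose that $\xi(s_i;z)$ is
bounded for some $s_i\to\infty$. The second coordinate gives
$\ipl z,e(s_i)^\perp\ipr=O(s_i^{-2})$. The first then shows that $\alpha(s_i)$
is bounded. Along a subsequence, therefore, $|s_i-k_i|\le1/4$ with $j_{k_i}$
equal to a fixed $j$. Since $e_{k_i}\to d_j$, the vector $z$ is parallel to
$d_j$. But then $|\ipl z,e_{k_i}^\perp\ipr|=|z|\sin(1/k_i)$, which is not
$O(k_i^{-2})$. So every trajectory tends to infinity.

An escape channel would contain, from some time on, all curves $\xi(\cdot;z)$
with $z$ in a nonempty open set $U$. Choose $r>0$ and $j$ with $rd_j\in U$. For
large $k$ with $j_k=j$, the point $z_k:=re_k-k^{-2}e_k^\perp$ belongs to $U$,
and $\xi(k;z_k)=(jr,0)$. This is impossible in an escaping set.
\end{example}

The last example shows that Corollary~\ref{cor:scalar} does not extend to
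$n=2$, and that the costs in Theorem~\ref{th:main}~(d) cannot be restricted to
those satisfying A3).

\begin{example}\label{ex:gap}
Let $\Omega=[-1,1]$ and consider
$$ \dot x=1-\sigma(y)x,\qquad\dot y=\beta(y)+u. $$
Here $\sigma(y):=\min\{(|y|-1)^+,1\}$, and $\beta$ is the odd function equal to
$y$ on $[0,2]$ and to $4-y$ on $[2,\infty)$. The set $\{|y|<1,\ x>t\}$ is an
escape channel, as the control $u=-y$ shows.

Let $w$ be a Dini solution for the zero cost. From a point with $|y|>1$, all
trajectories satisfy $\min\{|y|,2\}\le|y(\cdot)|\le\max\{|y|,5\}$. So $\sigma$
is bounded away from zero along them, and they stay in a common compact set. By
Lemma~\ref{lem:dpp}, \eqref{eq:decay} and continuity, $w=0$ for $|y|\ge1$.

From a point with $|y|<1$, every level $y'\in[-1,1]$ can be reached in a time
bounded independently of $y'$, and then held. Trajectories that leave the strip
$|y|\le1$ do not return, and $\dot x=1$ in the strip. Hence
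$$ w(t,x,y)=\min_{|y'|\le1}w(T,x+T-t,y')\quad\mbox{for all large } T. $$
Thus $w(t,x,\cdot)$ is constant on $(-1,1)$, and $w=0$ by continuity. By
Theorem~\ref{th:trace}, $V$ is the only Dini solution for every cost satisfying
A3). By Proposition~\ref{prop:nonuniq}, uniqueness fails for some other running
cost.
\end{example}

\section{Appendix}

Lemma~\ref{lem:dpp} is standard; see \cite[Chapter~III]{BC} and
\cite[Chapter~4]{CLSW}. We recall why it needs neither convexity nor a growth
bound on $L$ or $\Phi$.

The inequalities for $S^L$ imply the viscosity inequalities by the usual first
order expansion of a test function along trajectories. For the converse we use
the weak decrease theorem \cite[Section~4.6]{CLSW}. Let $F$ be an upper
semicontinuous multifunction with nonempty compact convex values and linear
growth. Let $\varphi$ be continuous on an open set, and suppose that
$\min_{q\in F(p)}\ipl\xi,q\ipr\le0$ for every point $p$ of that set and every
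proximal sub-gradient $\xi$ of $\varphi$ at $p$. Then from each point there is
a solution of $\dot p\in F(p)$ along which $\varphi$ does not exceed its
initial value, as long as the solution remains in the open set.

Fix $0<s<t$ and $z$. By \eqref{eq:gron}, only the values of the data on a
compact set matter, so we may work in a bounded open set and cut off the data
outside it.

If $\Phi$ is a super-solution, apply the theorem to
$\varphi(r,x,y)=\Phi(r,x)+y$ and to the convex hull of
$\{(1,f(r,x,v),L(r,x,v)):v\in\Omega\}$. The data are locally Lipschitz in $x$.
By the relaxation theorem \cite[Chapter~2]{AC}, the resulting trajectory is a
uniform limit on $[s,t]$ of trajectories generated by controls. Hence
$\Phi(s,z)\ge S^L_{s,t}\Phi(t)(z)$.

If $\Phi$ is a sub-solution, apply the theorem to $-\varphi$ and to the single
vector field $(1,f,L)(\cdot,\cdot,v)$, whose solutions are unique. This gives
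$$ \Phi(s,z)\le\int_s^tL\,dr+\Phi(t,x(t)) $$
for constant controls. The inequality extends to piecewise constant controls by
concatenation, and to all controls by approximation in measure. In both cases
the inequality for $s=0$ follows by continuity.

\end{document}
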